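# Exchange Curvature in MDPs Is ∃ℝ-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pipage rounding turns a fractional policy update into a few complete row changes. Its loss is controlled by the exchange curvature $\beta$ of the discounted return. Peng proved that thresholding $\beta$ is NP-hard and asked whether the problem lies in NP. We show that it is complete for the existential theory of the reals at every fixed rational discount. The same holds for deciding whether $\beta$ is positive, and for thresholding the true worst-case loss of one exchange. Unless $\mathrm{NP}=\mathrm{coNP}=\exists\mathbb R$, no system of short checkable certificates therefore bounds $\beta$ within any factor. Unconditionally, there are MDPs with $12N+9$ states and $\beta>0$ in which every rational policy with positive exchange curvature needs $2^N$ bits. The cause is feedback among edits: thresholding is NP-complete when the interaction graph has strongly connected components of bounded size. Our reduction uses no shared parameters or side constraints. It makes one cubic in eight sensitivities enforce arbitrarily many equalities between independently chosen rows.

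## 1 Introduction

Peng [1] considers a discounted Markov decision process with $d$ editable rows, of which at most $k$ may be switched to a proposed action. A fractional policy $x\in[0,1]^d$ within this budget is rounded to a binary policy $x^{\rm bin}$ by exchanging mass between pairs of rows. The return satisfies

$$J(x^{\rm bin})\ge J(x)-\tau-c_{d,k}\,\beta ,\qquad c_{d,k}\le k/4 .$$

Here $\tau$ measures how fast $J$ can decrease along a coordinate, and $\beta$ measures how concave $J$ can be along an exchange. Peng's certificate replaces $\beta$ by an upper bound computed from Bellman envelopes. We ask how close to $\beta$ any efficient certificate can come.

**Binary and fractional witnesses.** It is shown in [1] that thresholding $\beta$ is NP-hard, and NP-complete if curvature is evaluated only at binary policies. Membership of the continuous problem in NP is left open. Those hard instances all have positive curvature, so they also leave room for an efficient constant-factor bound and an efficient test of $\beta=0$. We settle all three questions.

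### 1.1 Illustrative example

The second derivative in row 1 factors as $\partial_1^2J=2q_1b_{11}a_1$. The factors are the visitation of the row, the effect of its edit on that visitation, and the advantage of the edit. Suppose that another edit $s$ both affects and is affected by edit 1. Moving $x_s$ then changes all three factors. After scaling and a monotone substitution $t=t(x_s)$, one can arrange on a short interval around zero that

$$q_1=1-2t,\qquad b_{11}=-2-2t,\qquad a_1=1+t,\qquad -\partial_1^2J=4-12t^2-8t^3 .$$

Curvature is now largest at a fractional policy, and it penalizes deviations quadratically.

This gives one square. However many rows are added, an exchange sees them through only eight numbers, so the same effect gives only a bounded number of squares. A polynomial system needs one square per equation. Section 4 overcomes this obstacle.

### 1.2 Related work

The closest work is [1]. The condition $\beta=0$ is the exchange convexity underlying the pipage method of Ageev and Sviridenko [2].

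Reachability in parametric Markov chains is $\exists\mathbb R$-complete [3]. Hardness for theories of the reals is also known for robust MDPs [4] and multi-environment POMDPs [5]. These models can tie probabilities together across states or environments. Kiefer and Tang proved $\exists\mathbb R$-completeness of minimizing a behavioural distance over memoryless policies (see [6, MDP8]), an objective that compares many pairs of states. In our setting each parameter occurs in one row, and the objective is a fixed function of eight sensitivities.

Convexity testing is coNP-complete for cubics on a box [7] and $\forall\mathbb R$-complete for quartics [8]. These results do not apply directly, since a return is a linear fractional function of each coordinate.

We borrow several tools. The reduction starts from ETR-INV [10]. Passing from equations to a strict inequality by repeated squaring follows [9, 8] and uses the separation bound of [11]. The matrix calculus is that of linear fractional transformations in robust control [12]. The fact that changing one row moves values along a line is also known [13]. The new ingredients are the copying construction of Lemma 4.3 and its use in Proposition 4.4.

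### 1.3 Contributions

**Exact complexity.** Theorem 5.1 proves $\exists\mathbb R$-completeness of curvature thresholding, curvature positivity, and thresholding the worst loss of one exchange. Corollary 3.2 shows that thresholding is in NP when feedback is confined to components of bounded size.

**Limits of certification.** Corollary 6.1 excludes efficient multiplicative bounds on $\beta$ under standard assumptions. It covers both computed bounds and bounds supplied with a checkable proof.

**Unconditional examples.** Corollary 6.2 gives MDPs whose curvature witnesses need exponentially many bits or exponential algebraic degree.

## 2 Preliminaries

We write $e_i$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $[t]_+=\max\{t,0\}$. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to feasibility of polynomial systems over the reals. It contains NP, and its complement class is $\forall\mathbb R$.

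### 2.1 Problem setting and assumptions

An instance has $S$ states, a discount $\gamma\in(0,1)$, an initial distribution $\mu$, and $d\le S$ editable rows. All data are rational. For $x\in[0,1]^d$,

$$P(x)=P^0+\sum_{i\le d}x_ie_id_i^\top,\qquad r(x)=r^0+\sum_{i\le d}x_i\Delta r_i\,e_i,\qquad J(x)=\mu^\top(I-\gamma P(x))^{-1}r(x).$$

We assume that $P(x)$ is stochastic throughout the cube.

**Definition 2.1 (Rounding quantities).** Put $\operatorname{curv}_{ij}(x)=-(\partial_i-\partial_j)^2J(x)$. Let $x^-$ and $x^+$ be the endpoints of the segment in which the line $x+\mathbb R(e_i-e_j)$ meets the cube. With $x$ ranging over the cube, define

$$\tau=\max_{i,\,x}[-\partial_iJ(x)]_+,\qquad \beta=\max_{i<j,\,x}[\operatorname{curv}_{ij}(x)]_+,$$

$$\operatorname{Loss}=\max_{i<j,\,x}\bigl[J(x)-\max\{J(x^-),J(x^+)\}\bigr]_+ .$$

Let $\beta^{\rm bin}$ be the analogue of $\beta$ with $x\in\{0,1\}^d$.

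We call an instance *regular* if $\mu$ is a point mass, rewards lie in $[0,1]$, all transition probabilities are positive, and $\tau=0$.

### 2.2 Sensitivity identities

Consider a square matrix $M=\begin{pmatrix}M_{00}&u^\top\\ a&C\end{pmatrix}$ with indices starting at $0$. For $\Xi=\operatorname{diag}(\xi)$, define

$$M[\xi]=M\bigl(I-\operatorname{diag}(0,\xi)M\bigr)^{-1}=M+\binom{u^\top}{C}(I-\Xi C)^{-1}\Xi\,\begin{pmatrix}a&C\end{pmatrix},\qquad \mathcal J_M(\xi)=M[\xi]_{00}.$$

Every return has this form [1, Section 5]. With $R_0=(I-\gamma P^0)^{-1}$, the Woodbury identity gives $J=\mathcal J_M$ for

$$M_{00}=J(0),\quad u_i=\mu^\top R_0e_i,\quad a_i=\Delta r_i+\gamma d_i^\top R_0r^0,\quad C_{ij}=\gamma d_i^\top R_0e_j .$$

The *interaction graph* has an arc $i\to j$ whenever $C_{ij}\ne0$. Loops are allowed.

The definition gives $M[\xi+\xi']=(M[\xi])[\xi']$. For $M'=M[\xi]$, the Sherman–Morrison formula then gives

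$$M[\xi+te_s]_{ij}=M'_{ij}+\frac{t}{1-tM'_{ss}}\,M'_{is}M'_{sj}. \tag{1}$$

Hence $\partial_s\mathcal J_M=M'_{0s}M'_{s0}$ and $\partial_s\partial_t\mathcal J_M=M'_{0s}M'_{st}M'_{t0}+M'_{0t}M'_{ts}M'_{s0}$. In particular,

$$(\partial_1-\partial_2)^2\mathcal J_M(\xi)=2\phi(M[\xi]), \tag{2}$$

where $\phi$ depends only on the leading $3\times3$ block:

$$\phi(M)=M_{01}M_{11}M_{10}+M_{02}M_{22}M_{20}-M_{01}M_{12}M_{20}-M_{02}M_{21}M_{10}.$$

## 3 Curvature with bounded feedback

We first identify which rows can be forced to take fractional values.

**Proposition 3.1 (Binary rows).** For each pair $i,j$, some maximizer of $\operatorname{curv}_{ij}$ is binary at every row that lies on no closed walk through $i$ or $j$ in the interaction graph.

*Proof.* Take a maximizer $x$ and such a row $s$, and put $M'=M[x]$. The inverse of a matrix is a polynomial in that matrix. For editable rows $l,m$, the entry $M'_{lm}$ therefore vanishes unless there is a walk of positive length from $l$ to $m$.

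By (2), curvature is a combination of monomials $M'_{0l}M'_{lm}M'_{m0}$ with $l,m\in\{i,j\}$. Substitute (1) and expand in $t'=t/(1-tM'_{ss})$. Every term of degree at least two contains one of

$$M'_{sl}M'_{ls},\qquad M'_{sm}M'_{ms},\qquad M'_{sl}M'_{lm}M'_{ms}.$$

These products vanish by the choice of $s$, so curvature is affine in $t'$.

The denominator $1-tM'_{ss}$ equals $\det(I-\gamma P(x+te_s))/\det(I-\gamma P(x))$ and has no zero on the feasible interval. Curvature is thus monotone in $x_s$, and $x_s$ can be moved to an endpoint. Repeat for the other such rows. ∎

**Corollary 3.2 (Membership in NP).** If the interaction graph is acyclic, then $\beta=\beta^{\rm bin}$. For each fixed $w\ge1$, deciding $\beta\ge T$ is NP-complete on instances whose strongly connected components have at most $w$ rows.

*Proof.* The first claim follows from Proposition 3.1. For membership in NP, guess the pair and binary values for all rows outside its components. This leaves a rational inequality of bounded degree in at most $2w$ variables, which is decidable in polynomial time [14]. Hardness already holds on the acyclic class $\mathfrak B_3$ of [1, Theorem 5.2]. ∎

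## 4 Encoding polynomial systems in curvature

The construction has two *probe rows*, numbered 1 and 2, and a *cell* of six rows for each variable of a polynomial system. Lemma 4.2 puts the probe curvature in a normal form. Lemma 4.3 forces the rows within each cell to agree. Proposition 4.4 adds the equations, and Proposition 4.5 produces the MDP.

**Definition 4.1 (Product system).** A product system has variables $z_1,\dots,z_n$ with $n\ge2$, each designated an *input* or a *gate*. The input $z_n$ is the constant $1$, and one input $z_*$ is marked. Each gate $B$ has three linear forms $l_B,l'_B,l''_B$ in the inputs, with integer coefficients in $[-16,16]$. Define

$$p_B=z_B-l_B(z),\qquad p'_B=z_Bl'_B(z)-l''_B(z),\qquad \operatorname{Res}(z)=\sum_B\bigl(p_B^2+p_B'^2\bigr).$$

We require all real zeros of $\operatorname{Res}$ to lie in $[-2,2]^n$. Gate $B$ thus imposes the equation $l_B\cdot l'_B=l''_B$ and stores its first factor.

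Fix a rational discount $\gamma$. The notation $O(\cdot)$ hides a constant, and $O^*(\cdot)$ hides a fixed power of $n$. Neither depends on the system. We choose parameters $h=n^{-\kappa_1}$, $\lambda=n^{\kappa_2}$ and $\varepsilon=n^{-\kappa_3}$, in this order, with sufficiently large constant integer exponents. Hidden factors never depend on $\varepsilon$. All matrices below are rational and computable in polynomial time.

### 4.1 The probe rows

There are two modes, $\vartheta\in\{0,1\}$. Put $(b,c)=(1,-2)$ in mode 0 and $(b,c)=(2,1)$ in mode 1. Define

$$\Gamma=\begin{pmatrix}0&1&1\\1&-2&0\\ b&0&c\end{pmatrix},\qquad f=(1,1,0)^\top,\qquad g=(1,-2,0)^\top .$$

These objects are indexed by $0,1,2$, and $\phi(\Gamma)=bc-2=-4(1-\vartheta)$. The matrix $Z$ below is indexed by $1,2,3$.

**Lemma 4.2 (Normal form).** There are constant invertible matrices $\Theta,\Theta'$ with $\Theta e_1=f$ and $e_3^\top\Theta'=g^\top$ such that

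$$\psi(Z):=\phi(\Gamma+\Theta Z\Theta')-\phi(\Gamma)=\operatorname{tr}Z+\psi_2(Z)+\psi_3(Z),$$

where $\psi_j$ is homogeneous of degree $j$ and $\psi_2(e_1e_3^\top)=6$.

*Proof.* The gradient of $\phi$ at $\Gamma$ is

$$W=\begin{pmatrix}0&-2&bc\\-2&1&-b\\ c&-1&b\end{pmatrix},\qquad \det W=-b(c-2)^2\ne0 .$$

The vector $Wg=(4,-4,c+2)^\top$ is orthogonal to $f$. We can therefore choose an invertible $\Theta$ with first column $f$ and $(Wg)^\top\Theta=e_3^\top$.

Set $\Theta'=(W^\top\Theta)^{-1}$. Then $e_3^\top\Theta'=g^\top$, and the linear part of $\psi$ is $\operatorname{tr}(W^\top\Theta Z\Theta')=\operatorname{tr}Z$. Finally,

$$\phi(\Gamma+tfg^\top)=bc-2(1-2t)(1+t)^2=\phi(\Gamma)+6t^2+4t^3 .\qquad∎$$

### 4.2 Copying without shared parameters

Let $y\in\mathbb R^{6n}$ list the cell coordinates. Write the coordinates of cell $A$ as $(v_A,w_A)\in\mathbb R^3\times\mathbb R^3$, and let $\bar y_A$ be their mean. We measure disagreement by

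$$\nu_A^2=\sum_{s\in A}(y_s-\bar y_A)^2,\qquad \nu^2=\sum_A\nu_A^2 .$$

The form $\psi_2$ has bounded rank. The next lemma uses products of two cell matrices to cancel its cross terms between cells. What remains is a separate penalty for every cell.

**Lemma 4.3 (Copying).** There are $3\times3$ matrices $Q$, $L_A$ and $D_{AB}$ with the following properties.

1. $Q$ has zero diagonal, and $Q$, $L_A$, $L_A^{-1}$, $D_{AB}$ are all $O^*(1)$.
2. The matrices $\Delta_A=L_A\bigl(Q\operatorname{diag}(w_A)-\operatorname{diag}(v_A)Q\bigr)L_A^{-1}$ satisfy, for all $y$,
$$\mathcal Q(y):=\psi_2\Bigl(\sum_A\Delta_A\Bigr)+\sum_{A,B}\operatorname{tr}(\Delta_AD_{AB}\Delta_B)\ \ge\ \nu^2 .$$
3. Let $F$ be the $3\times6n$ matrix with blocks $L_A\begin{pmatrix}I&Q\end{pmatrix}$, and let $G$ be the $6n\times3$ matrix with blocks $\binom{-Q}{I}L_A^{-1}$. The numbers $u_s=(\Theta F)_{0s}$ and $a_s=(G\Theta')_{s0}$ are nonzero and have reciprocals $O^*(1)$.

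*Proof.* **One cell.** Drop the cell index. Let $\delta$ be the matrix with zero diagonal and $\delta_{ij}=w_j-v_i$ for $i\ne j$. Define

$$\ell=\mathbf 1^\top\delta\mathbf 1=2(\mathbf 1^\top w-\mathbf 1^\top v),\qquad \chi=\sum_{i<j}\delta_{ij}\delta_{ji}-2\sum_{i,j,k\text{ distinct}}\delta_{ij}\delta_{jk}.$$

Expansion gives $\chi=2(\mathbf 1^\top v)(\mathbf 1^\top w)-3\sum_{i<j}(v_iv_j+w_iw_j)$. Hence

$$\chi+\ell^2=\frac12\sum_{i<j}\bigl[(v_i-v_j)^2+(w_i-w_j)^2\bigr]+3(\mathbf 1^\top w-\mathbf 1^\top v)^2\ \ge\ \nu_A^2. \tag{3}$$

The inequality holds because $\nu_A^2$ is the same expression with coefficients $\frac13$ and $\frac16$.

Let $\Omega=\operatorname{diag}(1,1,-\frac12)$ and $\tilde\delta=\delta\Omega$. For distinct $i,j,k$, the zero diagonal gives

$$\tilde\delta_{ij}\tilde\delta_{jk}=(\tilde\delta^2)_{ik},\qquad 2\tilde\delta_{ij}\tilde\delta_{ji}=(\tilde\delta^2)_{ii}+(\tilde\delta^2)_{jj}-(\tilde\delta^2)_{kk}.$$

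Thus $\chi=\operatorname{tr}(D_0\tilde\delta^2)$ for a constant rational matrix $D_0$.

**A direction for each cell.** Put

$$\theta_A=\theta A/n,\qquad f_A=e_1+\theta_Ae_3,\qquad g_A=e_3-\theta_Ae_1 .$$

By Lemma 4.2 and continuity, a small rational constant $\theta>0$ ensures that, for all $A$,

$$\psi_2(f_Ag_A^\top)\ge3,\qquad (\Theta f_A)_0\ge\tfrac12,\qquad (g_A^\top\Theta')_0\ge\tfrac12. \tag{4}$$

Define

$$L=\begin{pmatrix}1&1&1\\1&-1&0\\1&0&0\end{pmatrix},\qquad L_A=(I+\theta_Ae_3e_1^\top)\operatorname{diag}(1,h,h^2)\,L,\qquad Q=h^2(\mathbf 1\mathbf 1^\top-I)\Omega .$$

We have $e_1^\top L=\mathbf 1^\top$ and $\Omega L^{-1}e_3=\Omega(1,1,-2)^\top=\mathbf 1$. Therefore

$$L_A=f_A\mathbf 1^\top+O(h),\qquad h^2\Omega L_A^{-1}=\mathbf 1g_A^\top+O(h). \tag{5}$$

It follows that

$$\Delta_A=L_A\,\delta_A\,(h^2\Omega L_A^{-1})=\ell_Af_Ag_A^\top+O(h\nu_A).$$

**Cancellation.** Let $\psi_2(\cdot,\cdot)$ be the symmetric bilinear form of $\psi_2$. Set

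$$D_{AA}=3h^{-4}L_AD_0L_A^{-1},\qquad D_{AB}=-\frac{\psi_2(f_Ag_A^\top,f_Bg_B^\top)}{\theta_A-\theta_B}\,e_3e_1^\top\quad(A\ne B).$$

Then $\operatorname{tr}(\Delta_AD_{AA}\Delta_A)=3\chi_A$ exactly. For $A\ne B$ we have $D_{AB}=O(n)$ and

$$\operatorname{tr}(f_Ag_A^\top\,e_3e_1^\top\,f_Bg_B^\top)=g_B^\top f_A=\theta_A-\theta_B .$$

Hence $\psi_2(\Delta_A,\Delta_B)+\operatorname{tr}(\Delta_AD_{AB}\Delta_B)=O(nh\,\nu_A\nu_B)$. Summing and using (3) and (4) gives

$$\mathcal Q(y)\ge3\sum_A(\ell_A^2+\chi_A)-O(n^2h)\,\nu^2\ge\nu^2$$

for small $h$. This proves items 1 and 2.

For item 3, equation (5) also gives

$$L_AQ=h^2\bigl(2f_A\mathbf 1^\top+O(h)\bigr)\Omega,\qquad QL_A^{-1}=2\,\mathbf 1g_A^\top+O(h).$$

Together with (4) and (5), this bounds each $|u_s|$ and $|a_s|$ below by a constant multiple of $h^2$. ∎

### 4.3 Equations and realization

From now on, $\|y\|_\infty\le4\varepsilon$ and all six coordinates of cell $n$ equal $\varepsilon$. The vector $y$ encodes the assignment $z=\bar y/\varepsilon\in[-4,4]^n$. Put $Y=\operatorname{diag}(y)$.

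**Proposition 4.4 (Transfer matrix).** For every product system and either mode, there is a matrix $C_Z=O^*(1)$ such that $Z(y)=F(I-YC_Z)^{-1}YG$ has the following properties.

1. For all such $y$,
$$\psi(Z)\ge\tfrac12\nu^2+\tfrac14\varepsilon^7\operatorname{Res}(z)-5\vartheta\varepsilon^9z_*^2. \tag{6}$$
2. If $\nu=\operatorname{Res}(z)=0$, then $Z=0$ in mode 0, and $\psi(Z)\le-\varepsilon^9z_*^2$ in mode 1.
3. In mode 0, $\|Z\|^2=O^*(\psi(Z))$.

Inequality (6) has no additive error. This matters because an infeasible system can have a doubly exponentially small residual.

**Proposition 4.5 (Realization).** One can construct in polynomial time a regular MDP with $S=6n+3$ states, whose editable rows are the probes and the rows of cells $1,\dots,n-1$. There are signs $\sigma_s$ such that the substitution

$$\xi_s=3\varepsilon\sigma_s(2x_s-1),\qquad y_s=\frac{\xi_s}{1-\lambda\sigma_s\xi_s} \tag{7}$$

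on the editable cell rows has the following properties.

1. We have $\lambda|\xi_s|\le\frac14$. The range of $y_s$ contains $[-2\varepsilon,2\varepsilon]$ and lies in $[-4\varepsilon,4\varepsilon]$.
2. With $J_1=\gamma/((1-\gamma)S)$,
$$J(x)=\frac1{2(1-\gamma)}+J_1\,\mathcal J_{\Gamma+\Theta Z(y)\Theta'}(6\varepsilon x_1,6\varepsilon x_2).$$
3. For every editable cell row $s$ and editable row $t\ne s$, we have $\partial_s^2J>0$ and $\operatorname{curv}_{st}<0$ throughout the cube.
4. With $\alpha=72\varepsilon^2J_1$,
$$\operatorname{curv}_{12}(x)\le\alpha\bigl(4(1-\vartheta)-\psi(Z(y))\bigr), \tag{8}$$
with equality when $x_1=x_2=0$. In mode 0, also $|\partial_1^2J|,|\partial_2^2J|\le3\alpha$.

Regularity and items 1–3 remain valid if $\Theta'$ is replaced by a rational matrix $\Theta'+O(\varepsilon)$, with $Z$ unchanged.

Appendix A proves both propositions.

## 5 Complexity of exact curvature

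**Theorem 5.1 (Completeness).** Fix a rational $\gamma\in(0,1)$. Each of the following problems is $\exists\mathbb R$-complete:

- **(a)** given an MDP and a rational $T$, decide whether $\beta\ge T$;
- **(b)** given an MDP, decide whether $\beta>0$;
- **(c)** given an MDP and a rational $T$, decide whether $\operatorname{Loss}\ge T$.

Hardness holds for regular MDPs. In (a) and (c) it holds with every row editable. In (b) it holds under the promise $\beta^{\rm bin}=0$.

At $\gamma=1/2$, the instances in (a) meet every requirement of Peng's class $\mathfrak B_3$ except the one on the interaction graph.

We use two published results.

- **ETR-INV** [10, Theorem 7]. It is $\exists\mathbb R$-complete to decide whether equations of the forms $t=1$, $t+t'=t''$ and $tt'=1$ have a common solution with all variables in $[\frac12,2]$.
- **Separation** [11, Theorem 1, applied to a box]. Let an integer polynomial in $m\ge2$ variables have degree at most four and coefficients bounded by $H\ge6m$. If its minimum on $[-4,4]^m$ is positive, then that minimum is at least $(16H4^m)^{-m8^m}$.

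*Proof of Theorem 5.1.* **Membership.** Quantify over $x$ and a matrix $R$ with $(I-\gamma P(x))R=I$. The return and its second derivatives are polynomials of bounded degree in these variables. For (c), do the same at $x^\pm$, which are piecewise linear in $x$. A disjunction over pairs completes the formula.

**The product system.** Take an ETR-INV instance. Impose its equations by gates $t\cdot1=1$, $t''\cdot1=t+t'$ and $t\cdot t'=1$. For each variable $t$, add inputs $m_t,m'_t$ and gates

$$(2-t)\cdot(2t-1)=m_t,\qquad m'_t\cdot m'_t=m_t .$$

These two equations are solvable exactly when $t\in[\frac12,2]$, and then $0\le m_t\le\frac98$. We obtain a product system that has a zero exactly when the instance is feasible.

**Part (a).** Use mode 0 and $T=4\alpha$. Only the probe pair can have positive curvature. If $\beta\ge T$, then (8) gives a point with $\psi(Z)\le0$, and (6) gives $\nu=\operatorname{Res}(z)=0$.

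Conversely, let $z$ be a zero. Set $y_s=\varepsilon z_A$ throughout each cell $A$, which item 1 of Proposition 4.5 permits. Then $Z=0$, and $x_1=x_2=0$ gives curvature $T$.

Finally, make the seven remaining rows editable by giving each two identical actions. By items 3 and 4 of Proposition 4.5, every new pair has curvature at most $3\alpha<T$.

**Part (b).** Let $n_0$ be the number of variables of the system, and let $\operatorname{Res}_0$ be its residual. By the separation bound, we can compute $N=O(n_0)$, $N\ge1$, such that infeasibility implies

$$\operatorname{Res}_0\ge\zeta:=16^{\,1-2^N}\quad\text{on the box}.$$

Append inputs $t_1,\dots,t_N$ and gates $t_{i-1}\cdot t_{i-1}=16t_i$, where $t_0=1$. Mark $z_*=t_N$ and use mode 1. The new equations have the unique solution $t_i=\zeta_i:=16^{1-2^i}$.

If the instance is feasible, item 2 of Proposition 4.4 and equality in (8) give $\beta\ge\alpha\varepsilon^9\zeta^2>0$.

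For the converse, take any $z$ in the box and put $\varrho=\sqrt{\operatorname{Res}(z)}$. The two residuals of a gate give $|t_{i-1}^2-16t_i|\le5\varrho$. Since $|t_{i-1}+\zeta_{i-1}|\le5$,

$$|t_i-\zeta_i|\le\tfrac5{16}\bigl(\varrho+|t_{i-1}-\zeta_{i-1}|\bigr).$$

Induction yields $|z_*-\zeta|\le\varrho$.

Now suppose that some exchange has positive curvature at $x$. It is the probe exchange, and $\psi(Z)<0$ by (8). Inequality (6) gives

$$\varrho^2<20\varepsilon^2z_*^2\le z_*^2/9,\qquad \nu^2<10\varepsilon^9z_*^2\le(\varepsilon z_*)^2/9 .$$

The first bound implies $\frac34\zeta<z_*<\frac32\zeta$. Hence $\operatorname{Res}_0\le\varrho^2<\zeta$, and the instance is feasible.

The second bound gives $0<y_s<2\varepsilon\zeta$ for every row $s$ of the marked cell. By (7),

$$0<\bigl|x_s-\tfrac12\bigr|<\zeta . \tag{9}$$

Thus $x$ is not binary, which proves $\beta^{\rm bin}=0$.

**Part (c).** Appendix B gives the proof. It replaces $\phi$ by its weighted average along the longest exchange. ∎

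## 6 Limits of certification

A bound on $\beta$ with any multiplicative guarantee must vanish when $\beta=0$. Hardness of the zero test therefore limits every refinement of the Bellman envelopes.

**Corollary 6.1 (No multiplicative certificate).** Fix a rational discount. Let $K$ be any finite factor, which may depend on the instance.

1. Suppose that a sound polynomial-time verifier checks proofs of statements $\beta\le B$. If every regular MDP has a proof of polynomial length for some $B\le K\beta$, then $\mathrm{NP}=\mathrm{coNP}=\exists\mathbb R$.
2. There is a constant $\kappa$ such that distinguishing $\beta=0$ from $\beta>S^{-\kappa}$ is NP-hard on regular MDPs. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time bound satisfies $\beta\le\tilde\beta\le K\beta+S^{-\kappa}$.

*Proof.* The verifier in item 1 places the test $\beta=0$ in NP on regular instances. Theorem 5.1(b) then gives $\mathrm{coNP}\subseteq\forall\mathbb R\subseteq\mathrm{NP}$. Taking complements gives the equalities.

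For item 2, reduce from one-in-three satisfiability without negations [15]. Use a gate $t\cdot t=t$ for each variable and a gate $t\cdot1=1-t'-t''$ for each clause. Mark the constant input and use mode 1. A satisfying assignment gives $\beta\ge\alpha\varepsilon^9>S^{-\kappa}$ for a suitable $\kappa$.

Suppose that $\varrho=\sqrt{\operatorname{Res}(z)}<1/32$ somewhere in the box. Then $|t^2-t|\le5\varrho$, so each variable is within $10\varrho$ of $\{0,1\}$. Each clause sum is within $2\varrho$ of $1$, so rounding satisfies all clauses. An unsatisfiable formula thus has $\operatorname{Res}\ge2^{-10}$ on the box. Inequalities (6) and (8) then give $\beta=0$. ∎

The next examples need no complexity assumption.

**Corollary 6.2 (Large witnesses).** Fix a rational discount. For every $N\ge1$, there are two regular MDPs with $12N+9$ states and encoding length polynomial in $N$, with the following properties.

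1. The first has $\beta^{\rm bin}=0<\beta\le2^{-2^N}$. Every rational policy at which some exchange has positive curvature has a denominator of at least $2^N$ bits.
2. The second has a positive rational $\beta$. Every policy attaining it has a coordinate of algebraic degree $2^N$.

*Proof.* For item 1, use only the squaring chain from part (b), so that $n=2N+1$. That argument gives $\beta^{\rm bin}=0$ and

$$0<\beta\le5\alpha\varepsilon^9(3\zeta/2)^2\le\zeta\le2^{-2^N}.$$

By (9), a rational witness has a denominator larger than $1/(2\zeta)\ge2^{2^N}$.

For item 2, use mode 0 and gates $t_i\cdot t_i=t_{i-1}$ with $t_0=2$. Part (a) gives $\beta=4\alpha$ and shows that every maximizer has $\nu=\operatorname{Res}=0$. The cell of $t_N$ then has $y_s=\pm\varepsilon\,2^{1/2^N}$, which has degree $2^N$. The substitution (7) is an invertible linear fractional map over $\mathbb Q$, so it preserves this degree. ∎

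## 7 Conclusion

Continuous curvature thresholding is NP-complete when feedback among edits is confined to components of bounded size, and $\exists\mathbb R$-complete in general. It therefore lies in NP if and only if $\mathrm{NP}=\exists\mathbb R$. Replacing curvature by the true worst loss of an exchange does not lower the complexity. Bellman envelopes can be tightened on particular models, but unless $\mathrm P=\mathrm{NP}$, every sound polynomial-time bound is positive on some instances with $\beta=0$.

**Scope and extensions.** These are worst-case results about bounds that hold uniformly over policies. They do not affect the efficient audit of a known rounding trajectory. The instances in Theorem 5.1(b) have seven noneditable rows. We leave open the exact complexity of deciding whether $\operatorname{Loss}>0$.

## Appendix A. Proofs for Section 4

### A.1 Proof of Proposition 4.4

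**Change of basis.** Let $\mathcal T$ apply $\begin{pmatrix}L_A&L_AQ\\0&L_A\end{pmatrix}$ to each cell $A$ and then list the first halves of all cells before the second halves. Let $E$ be a column of $n$ identity blocks of size three. Then

$$\mathcal Y:=\mathcal TY\mathcal T^{-1}=\begin{pmatrix}Y_+&\Delta\\0&Y_-\end{pmatrix},\qquad F=\begin{pmatrix}E^\top&0\end{pmatrix}\mathcal T,\qquad G=\mathcal T^{-1}\binom0E .$$

The matrices $Y_+$, $Y_-$ and $\Delta$ are block diagonal. Their blocks are $L_A\operatorname{diag}(v_A)L_A^{-1}$, $L_A\operatorname{diag}(w_A)L_A^{-1}$ and $\Delta_A$, respectively. If $\bar Y$ has diagonal blocks $\bar y_AI$, then

$$Y_\pm-\bar Y=O^*(\nu),\qquad \Delta=O^*(\nu). \tag{10}$$

**The coupling.** For each gate $B$, let $\Pi_B=L_Be_1e_1^\top L_B^{-1}$, a projection of rank one. Write $l_{BA}$, $l'_{BA}$, $l''_{BA}$ for the coefficients of input $A$ in its three forms. Define the following block matrices, with all unlisted blocks zero.

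- For each input $A$ and gate $B$, the block $(A,B)$ of $N_+$ and the block $(B,A)$ of $N_-$ equal $l'_{BA}\Pi_B$.
- The block column $R_B^+$ and the block row $R_B^-$ have $I$ at position $B$, and $-l_{BA}I-\varepsilon^2l''_{BA}\Pi_B$ at each input $A$.
- The block column $R_*^+$ and the block row $R_*^-$ have $\varepsilon^3I$ at the marked input.

Put $N_0=\sum_BR_B^+R_B^--\vartheta R_*^+R_*^-$ and $D=(D_{AB})$. Define

$$\mathcal C=\begin{pmatrix}\varepsilon N_+&\varepsilon N_0\\ D&\varepsilon N_-\end{pmatrix},\qquad C_Z=\mathcal T^{-1}\mathcal C\,\mathcal T=O^*(1).$$

Since $\mathcal Y=O^*(\varepsilon)$, all inverses below exist for small $\varepsilon$.

**An exact formula for $Z$.** Let $\mathcal K=(I-\mathcal Y\mathcal C)^{-1}\mathcal Y$, so that $Z=E^\top\mathcal K_{12}E$. Let $\mathcal K^0$ be the same matrix with $D$ replaced by zero.

Inputs and gates are disjoint, so $(Y_+N_+)^2=(N_-Y_-)^2=0$. Put

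$$U_+=I+\varepsilon Y_+N_+,\qquad U_-=I+\varepsilon N_-Y_- .$$

Solving the block triangular system for $\mathcal K^0$ gives

$$X:=\mathcal K^0_{12}=U_+(\Delta+\varepsilon Y_+N_0Y_-)U_- .$$

The identity $\mathcal K=\mathcal K^0+\mathcal K^0\begin{pmatrix}0&0\\ D&0\end{pmatrix}\mathcal K$ gives $\mathcal K_{12}=X+XD\mathcal K_{12}$. Therefore

$$Z=E^\top XE+(E^\top X)\,D(I-XD)^{-1}(XE). \tag{11}$$

**Residual matrices.** First replace $Y_\pm$ by $\bar Y$. Then $E^\top U_+$ and $U_-E$ have the same blocks $\Lambda_A$. For an input, $\Lambda_A=I$. For a gate, $\Lambda_B=I+\varepsilon l'_B(\bar y)\Pi_B$. Both $E^\top U_+Y_+R_B^+$ and $R_B^-Y_-U_-E$ become

$$\mathcal E_B=\bar y_B\Lambda_B-l_B(\bar y)I-\varepsilon^2l''_B(\bar y)\Pi_B=\varepsilon p_BI+\varepsilon^3p'_B\Pi_B .$$

The corresponding products with $R_*^\pm$ become $\mathcal E_*=\varepsilon^4z_*I$. For the actual $Y_\pm$, equation (10) gives

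$$E^\top U_+Y_+R_B^+=\mathcal E_B+O^*(\nu),\qquad R_B^-Y_-U_-E=\mathcal E_B+O^*(\nu), \tag{12}$$

and likewise for the index $*$.

Define

$$\rho_+^2=\sum_B\operatorname{tr}\mathcal E_B^2,\qquad \rho_-^2=\vartheta\operatorname{tr}\mathcal E_*^2=3\vartheta\varepsilon^8z_*^2,\qquad \rho^2=\rho_+^2+\rho_-^2 .$$

The matrix $L_B^{-1}\mathcal E_BL_B$ is diagonal, with entries $\varepsilon p_B+\varepsilon^3p'_B$, $\varepsilon p_B$, $\varepsilon p_B$. Hence $\mathcal E_B=O^*(\rho)$. The inequality $2s^2+(s+t)^2\ge s^2+t^2/2$ also gives

$$\rho_+^2\ge\tfrac12\varepsilon^6\operatorname{Res}(z). \tag{13}$$

**Disagreement has no first-order effect.** With $Y_\pm$ replaced by $\bar Y$,

$$\operatorname{tr}(E^\top U_+\Delta U_-E)=\sum_A\operatorname{tr}(\Lambda_A\Delta_A\Lambda_A)=0 .$$

Indeed, $L_A^{-1}\Lambda_AL_A$ is diagonal, while $L_A^{-1}\Delta_AL_A$ has zero diagonal. Undoing the replacement changes $U_\pm$ by $O^*(\varepsilon\nu)$, so the actual trace is $O^*(\varepsilon\nu^2)$. Together with (12), this gives

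$$\operatorname{tr}(E^\top XE)=\varepsilon(\rho_+^2-\rho_-^2)+O^*(\mathrm{err}),\qquad \mathrm{err}:=\varepsilon\nu^2+\varepsilon\nu\rho+\varepsilon^2\rho^2 . \tag{14}$$

**The remaining terms.** Equations (10) and (12) give

$$E^\top X=E^\top\Delta+O^*(\varepsilon\nu+\varepsilon\rho),\qquad XE=\Delta E+O^*(\varepsilon\nu+\varepsilon\rho).$$

Also $X=O^*(\varepsilon)$. The second term of (11) is therefore

$$\sum_{A,B}\Delta_AD_{AB}\Delta_B+O^*(\mathrm{err}),$$

and

$$Z=\sum_A\Delta_A+O^*(\varepsilon\nu+\varepsilon\rho)=O^*(\nu+\varepsilon\rho). \tag{15}$$

It follows that $\psi_2(Z)=\psi_2(\sum_A\Delta_A)+O^*(\mathrm{err})$. Since $Z=O^*(\varepsilon)$, we also have $\psi_3(Z)=O^*(\varepsilon\|Z\|^2)=O^*(\mathrm{err})$. Adding these estimates to (14) yields

$$\psi(Z)=\mathcal Q(y)+\varepsilon(\rho_+^2-\rho_-^2)+O^*(\mathrm{err}).$$

**Absorbing the error.** We have $\mathrm{err}\le2\sqrt\varepsilon\,(\nu^2+\varepsilon\rho^2)$. For small $\varepsilon$, the error term is thus at most $\frac12(\nu^2+\varepsilon\rho^2)$ in absolute value. Lemma 4.3 gives

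$$\psi(Z)\ge\tfrac12\nu^2+\tfrac12\varepsilon\rho_+^2-\tfrac32\varepsilon\rho_-^2 .$$

With (13), this proves item 1. In mode 0 we have $\rho=\rho_+$, so (15) proves item 3.

If $\nu=\operatorname{Res}(z)=0$, then $\mathcal Q(y)=\rho_+=0$. In mode 0, equation (15) gives $Z=0$. In mode 1, we obtain $\psi(Z)\le-\frac12\varepsilon\rho_-^2\le-\varepsilon^9z_*^2$. This proves item 2. ∎

### A.2 Proof of Proposition 4.5

**The reduced model.** Let

$$M=\begin{pmatrix}\Gamma&\Theta F\\ G\Theta'&C_Z\end{pmatrix}.$$

The leading $3\times3$ block of $M[(0,0,y)]$ is $\Gamma+\Theta Z(y)\Theta'$. The composition rule in Section 2.2 therefore gives

$$\mathcal J_M(\xi_1,\xi_2,y)=\mathcal J_{\Gamma+\Theta Z(y)\Theta'}(\xi_1,\xi_2).$$

Let $u$ and $a$ be the border vectors of $M$. By Lemma 4.3, their entries are nonzero with reciprocals $O^*(1)$. Put $\sigma_s=\operatorname{sign}(u_sa_s)$. Both probes have positive sign.

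**Making the other exchanges convex.** Obtain $\widehat M$ from $M$ by adding $\lambda\sigma_s$ to the diagonal entry of each editable cell row. Let $\widehat C$ be its block with nonzero indices.

For invertible $\Xi$, we have $\mathcal J_{\widehat M}(\xi)=u^\top(\Xi^{-1}-\widehat C)^{-1}a$. Equation (7) says that $\xi_s^{-1}-\lambda\sigma_s=y_s^{-1}$. Taking $y_s=\xi_s$ in cell $n$, we obtain

$$\mathcal J_{\widehat M}(\xi)=\mathcal J_M(\xi_1,\xi_2,y).$$

This identity extends to singular $\Xi$ by continuity.

At the origin, the modification adds $2\lambda|u_sa_s|$ to the diagonal Hessian entry of row $s$ and leaves all other Hessian entries unchanged. The original entries are $O^*(1)$. We can therefore choose $\lambda$ so that

$$\partial_s^2\mathcal J_{\widehat M}(0)\ge1,\qquad (\partial_s\pm\partial_t)^2\mathcal J_{\widehat M}(0)\ge1 \tag{16}$$

for every editable cell row $s$ and every $t\ne s$.

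**The MDP.** Use the indices of $\widehat M$ as states, and start at state $0$. Set $\xi_i=6\varepsilon x_i$ for the probes, use (7) for the editable cell rows, and fix $\xi_s=\varepsilon$ in cell $n$. Choosing $\varepsilon\le1/(12\lambda)$ gives item 1.

For $s,t\ne0$, define

$$P_{st}=\frac1S+\frac{\xi_su_s\widehat C_{st}}{\gamma u_t},\qquad P_{s0}=1-\sum_{t\ne0}P_{st},\qquad r_s=\frac12+\xi_su_sa_s .$$

State $0$ has uniform transitions and reward $\frac12$. Each editable row is affine in its own coordinate alone. All probabilities are $1/S+O^*(\varepsilon)$ and all rewards are $\frac12+O^*(\varepsilon)$. For small $\varepsilon$, the probabilities are positive and the rewards lie in $[0,1]$.

Let $V$ be the value vector, and put $V'_s=(V_s-V_0)/u_s$. Subtracting the Bellman equation at state $0$ from that at state $s$ gives $V'=\Xi(a+\widehat CV')$. The equation at state $0$ becomes

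$$(1-\gamma)V_0=\frac12+\frac\gamma S\,u^\top V'=\frac12+\frac\gamma S\,\mathcal J_{\widehat M}(\xi).$$

This proves item 2.

**Signs on the cube.** By (1), all derivatives of $\mathcal J_{\widehat M}$ of order at most four are $O^*(1)$ on $\|\xi\|_\infty\le6\varepsilon$. Those of order at most three thus differ by $O^*(\varepsilon)$ from their values at the origin.

Every editable row has $d\xi_s/dx_s=6\varepsilon\sigma_s$. Hence (16) proves item 3. Moreover,

$$\partial_sJ=6\varepsilon J_1\bigl(|u_sa_s|+O^*(\varepsilon)\bigr)>0,$$

so $\tau=0$ and the MDP is regular. The arguments so far also apply when $\Theta'$ is perturbed by $O(\varepsilon)$, since this changes $M$ by only $O^*(\varepsilon)$.

For item 4, note that

$$\mathcal J_{\widehat M}(\xi_1,\xi_2,0)=\frac{\xi_1}{1+2\xi_1}+\frac{b\,\xi_2}{1-c\,\xi_2}.$$

At the origin, the derivatives of $(\partial_1-\partial_2)^2\mathcal J_{\widehat M}$ in $\xi_1$ and $\xi_2$ are $24$ and $6bc^2\ge12$. Thus $\operatorname{curv}_{12}$ decreases in $x_1$ and $x_2$ throughout the cube. At $x_1=x_2=0$, equation (2) gives

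$$\operatorname{curv}_{12}=-\alpha\,\phi(\Gamma+\Theta Z\Theta'),$$

which proves (8). In mode 0, both probes have $\partial_i^2J=-\alpha(2+O^*(\varepsilon))$. ∎

## Appendix B. Proof of Theorem 5.1(c)

Use mode 0 and the product system from part (a). Put $\eta=6\varepsilon$. In this mode, both $\Gamma$ and $\phi$ are invariant under swapping the probes.

**Loss relative to the chord.** Let $\Gamma'$ be near $\Gamma$, and let $x\in[0,1]^2$. Consider $\mathcal J_{\Gamma'}(\eta\,\cdot)$ on the exchange segment through $x$. Let $\operatorname{ch}(x,\Gamma')$ be the amount by which its value at $x$ exceeds the chord between the endpoints. This is at least the value at $x$ minus the better endpoint value.

The Hermite–Genocchi formula for second divided differences, together with (2), gives

$$\operatorname{ch}(x,\Gamma')=\eta^2m(x)\,H(x,\Gamma'),$$

where

$$m(x)=\min\{x_1x_2,\,(1-x_1)(1-x_2)\},\qquad H(x,\Gamma')=-\mathbb E\,\phi\bigl(\Gamma'[\eta x']\bigr).$$

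Here $x'$ is a convex combination of $x^-,x,x^+$ with weights uniform on the simplex.

**Recalibrating the probes.** Let $x^\circ=(\frac12,\frac12)$, and put

$$H_0(\Gamma')=H(x^\circ,\Gamma')=4\eta^{-2}\operatorname{ch}(x^\circ,\Gamma').$$

The last expression is an explicit rational function over $\mathbb Q$. The expectation formula shows that $H_0+\phi$ and its first two derivatives are $O(\varepsilon)$ near $\Gamma$.

Define $W_\varepsilon=-\nabla H_0(\Gamma)=W+O(\varepsilon)$ and $\Theta''=(W_\varepsilon^\top\Theta)^{-1}=\Theta'+O(\varepsilon)$. Build the MDP of Proposition 4.5 with $\Theta''$ in place of $\Theta'$. From now on, $\Gamma'=\Gamma+\Theta Z\Theta''$.

As a function of $Z$, the difference $H_0(\Gamma)-H_0(\Gamma')-\psi(Z)$ has zero value and zero gradient at $Z=0$. Its second derivatives are $O(\varepsilon)$. Hence

$$H_0(\Gamma')=H_0(\Gamma)-\psi(Z)+O(\varepsilon\|Z\|^2). \tag{17}$$

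**Maximizing over the probes.** Since $Z=O^*(\varepsilon)$ and $\phi(\Gamma)=-4$, we have $H(x,\Gamma')\ge3$. The function $H$ is also $O(\varepsilon)$-Lipschitz in $x$.

Suppose that $0<\varsigma=x_1+x_2<1$. Replacing $x$ by $x/\varsigma$ multiplies $m$ by $\varsigma^{-2}\ge1+2(1-\varsigma)$. It multiplies $H$ by at least $1-O(\varepsilon)(1-\varsigma)$, so it does not decrease $mH$. The case $\varsigma>1$ is symmetric, with $\mathbf 1-x$ rescaled in place of $x$.

It remains to consider $x=(\frac12+t,\frac12-t)$. On this line the endpoints are fixed. Thus $H$ is smooth in $(t,\Gamma')$, and the first derivatives of $\partial_tH$ are $O(\varepsilon)$. By symmetry, $\partial_tH$ vanishes at $t=0$, $\Gamma'=\Gamma$. Consequently,

$$H(x,\Gamma')\le H_0(\Gamma')+O(\varepsilon)\bigl(t^2+\|Z\|^2\bigr).$$

Using $m=\frac14-t^2$ and $H\ge3$, we obtain

$$mH\le\tfrac14H_0(\Gamma')+O(\varepsilon\|Z\|^2)\le\tfrac14H_0(\Gamma)-\tfrac18\psi(Z).$$

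The last step uses (17) and item 3 of Proposition 4.4.

**The reduction.** Set $T=J_1\eta^2H_0(\Gamma)/4$, a positive rational. Every probe exchange loses at most $T-J_1\eta^2\psi(Z)/8$. Every other exchange is convex and loses nothing. Thus $\operatorname{Loss}\ge T$ implies $\psi(Z)\le0$ at some point, and (6) gives a zero of the system.

Conversely, a zero gives a policy with $Z=0$. The probe exchange from $x^\circ$ then has equal endpoint returns and loses exactly $T$.

Finally, make the seven remaining rows editable with identical actions. An exchange involving such a row changes at most one effective coordinate. The return is monotone along it, so $\operatorname{Loss}$ is unchanged. ∎
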